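\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Bc}{\mathcal B}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\true}{\mathrm{true}}
\newcommand{\avg}{\mathrm{avg}}

\title{Optimal almost-sure rates for iterates and multipliers\\ in stochastic sequential quadratic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

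\begin{document}
\maketitle

\begin{abstract}
Curtis, Jiang, and Wang proved almost-sure convergence, without a rate, of a stochastic sequential quadratic optimization method whose iterates are confined near a strict minimizer that satisfies a Polyak--\L ojasiewicz inequality. We determine the optimal almost-sure rate exponent for this method over a class of problems that includes those with analytic or semialgebraic data, whose solutions may be degenerate and nonisolated. Suppose that the noise has bounded variance, the step sizes are of order $k^{-\gamma}$, and the \L ojasiewicz exponent is $\theta$. If $2\theta/(2\theta+1)<\gamma<1$, then iterates that remain in a compact set converge, together with the averaged Lagrange multipliers, at the rate $O(k^{-s})$ for every
\[
s<\min\Big\{\frac{(2\theta+1)\gamma-2\theta}{4\theta},\ \frac{(1-\gamma)(1-\theta)}{2\theta-1}\Big\}.
\]
Examples show that this bound cannot be raised. It improves the known exponent even for the unconstrained stochastic-gradient method. At local minimizers, a polynomial rate holds for every $\gamma\in(1/2,1)$, although for $\gamma\le2\theta/(2\theta+1)$ no positive exponent depending only on $\gamma$ and $\theta$ is valid.
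\end{abstract}

\section{Introduction}

This paper concerns the speed at which a stochastic sequential quadratic optimization (SQP) method approaches a possibly degenerate solution of an equality-constrained problem. The method, due to Berahas, Curtis, Robinson, and Zhou \cite{BCRZ21}, uses exact constraint values and derivatives, but only unbiased estimates of the objective gradient. Degeneracy is common in data fitting. When a model has more parameters than the data determine, the solutions can form a continuum with singularities, on which second-order sufficient conditions fail.

Curtis, Jiang, and Wang \cite{CJW23} proved that the iterates of a simplified form of the method converge almost surely. Their main theorem requires a strict local minimizer at which the merit function satisfies a Polyak--\L ojasiewicz (PL) inequality. It also assumes that the iterates are asymptotically confined to the ball where that inequality holds, and that the merit parameter is fixed and sufficiently small. It gives no rate. For related SQP methods, almost-sure convergence of the stationarity residual is established in \cite{FNMK22,GNMN25,NM22}. Rates and limit laws for the iterates are obtained in \cite{GNMN25,NM22} at solutions that satisfy second-order sufficient conditions.

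For degenerate solutions, the closest results concern the unconstrained stochastic-gradient method under a \L ojasiewicz inequality with exponent $\theta\in[\frac12,1)$. With step sizes of order $k^{-\gamma}$, convergence of the iterates was proved by Tadi\'c \cite{Tad15} for $\gamma>3/4$ and by Dereich and Kassing \cite{DK21} for $\gamma>2/3$. Qiu, Ma, and Milzarek \cite{QMM24} treat $\gamma>2/3$ with noise of bounded variance, and they obtain rate exponents up to
\begin{equation}\label{eq.old}
\min\Big\{\frac{3\gamma}2-1,\ \frac{(1-\gamma)(1-\theta)}{2\theta-1}\Big\}.
\end{equation}
These proofs bound the total distance that is traveled along the drift. That distance is typically infinite for $\gamma\le2/3$, even on quadratic problems.

The first contribution of this paper is the optimal exponent for definable data, a class that is described in \S\ref{sec.background} and includes analytic and semialgebraic functions. Set
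\begin{equation}\label{eq.exponent}
s_\star:=\min\{s_1,s_2\},\qquad s_1:=\frac{(2\theta+1)\gamma-2\theta}{4\theta},\qquad s_2:=\frac{(1-\gamma)(1-\theta)}{2\theta-1},
\end{equation}
with $s_2=\infty$ if $\theta=\frac12$. When $s_\star>0$, Theorems~\ref{thm.main} and~\ref{thm.multipliers} give the rate $O(k^{-s})$, for all $s<s_\star$, for the iterates and the averaged multipliers. The limit need not be isolated or a minimizer. The exponent $s_\star$ exceeds \eqref{eq.old} whenever $\gamma<2\theta/(4\theta-1)$, and the two agree otherwise. Theorem~\ref{thm.lower} shows that $s_\star$ cannot be improved.

The second contribution covers the remaining step sizes at local minimizers. There, the rate is polynomial for every $\gamma\in(\frac12,1)$ and every $\theta$. When $s_\star\le0$, however, its exponent can be arbitrarily small for fixed $(\gamma,\theta)$.

Besides definability, these results require the matrix in the SQP subproblem to be a Lipschitz function of the iterate, a condition that \cite{CJW23} imposes locally for its multiplier analysis. Proposition~\ref{prop.strict} recovers the main theorem of \cite{CJW23} without either requirement. All of our guarantees also apply to the adaptive method of \cite{BCRZ21} on the event that its parameters settle, whatever their final values. An extension to that method was conjectured in \cite{CJW23}.

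Our main tool is a family of functions $u$, comparable to squared distances, whose derivative along the mean SQP direction is comparable to minus the objective gap. The rates come from controlling many of these functions at once. The construction uses the Lipschitz stratifications of Mostowski \cite{Mos85}, which Lai and Song \cite{LS25} brought into the analysis of subgradient methods; see also \cite{CS26}. Related geometric ideas are Valette's Lipschitz conic structure \cite{Val25} and the comparison of a function with its radial derivative in \cite{KMP00}. The use of $u$ to trap the iterates follows the classical almost-supermartingale argument \cite{RS71}.

\subsection{Notation}

The Euclidean norm of a vector and the spectral norm of a matrix are both written $|\cdot|$. For a matrix $A$ of full column rank, $A^\dagger:=(A^TA)^{-1}A^T$. The relation $a_k\asymp b_k$ means that $a_k/b_k$ stays between two positive constants. The letter $C$ denotes a constant that may change from line to line. In almost-sure statements, the constants in $O(\cdot)$ may depend on the run.

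\subsection{Mathematical Background}\label{sec.background}

Fix a polynomially bounded o-minimal structure on the real field, such as the semialgebraic or the globally subanalytic sets, and call its sets and functions \emph{definable}. The second of these structures contains the restriction of any analytic function to a closed ball in its domain. We use definable choice, piecewise smoothness of definable curves, and the following facts \cite{vdDM96}.
\begin{enumerate}[label=(D\arabic*)]
\item If $g:(0,1)\to\R^N\setminus\{0\}$ is definable, then $\log|g(\rho)|/\log\rho$ has a finite limit $\lambda$ as $\rho\to0$, and $\rho g'(\rho)=\lambda g(\rho)+o(|g(\rho)|)$.
\item If $g$ is continuous and definable on a compact set and has a zero, then $\dist(x,g^{-1}(0))\le C|g(x)|^b$ for some $b>0$.
\end{enumerate}

\begin{lemma}[see \cite{KP06,NV16,Par88}]\label{lem.strat}
Let $Z\subset\R^N$ be nonempty, compact, and definable, and let finitely many definable subsets of $Z$ be given. There are closed definable sets $\emptyset\ne Z^0\subseteq\dots\subseteq Z^N=Z$ and a constant $C$ with the following properties.
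\begin{enumerate}[label=(\roman*)]
\item The set $S_0:=Z^0$ is finite, and $S_j:=Z^j\setminus Z^{j-1}$ is empty or a $C^1$ submanifold of dimension $j$. Each given subset is a union of connected components of the sets $S_j$.
\item Write $T_z$ for the tangent space of $S_j$ at $z\in S_j$. If $j\ge1$, $p\in S_j$, and $t\in T_p$, then there is $w:Z\to\R^N$ with $w(p)=t$, with $w(z)\in T_z$ for all $z\in Z$, and with Lipschitz constant at most $C|t|/\dist(p,Z^{j-1})$.
\item Each $S_j$ is a finite union of definable sets, called pieces, such that any two points $z,z'$ of a piece are joined within it by a path of length at most $C|z-z'|$.
\end{enumerate}
\end{lemma}

The filtration is a Lipschitz stratification, which exists by \cite[Theorem~2.6]{NV16}. Part (ii) is the extension property of such stratifications \cite[Proposition~1.5]{Par88}, applied to the field that is $0$ on $Z^{j-1}$ and $t$ at $p$. Part (iii) is the quasi-convex decomposition \cite{KP06} of $S_j$. A vector field $w$ is called \emph{tangent} at $z$ if $w(z)\in T_z$.

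\begin{lemma}[see \cite{BT08,HH80}]\label{lem.mart}
Let $m_j$ be square-integrable and $\Fc_{j+1}$-measurable with $\E[m_j|\Fc_j]=0$. Then $\sum_jm_j$ converges almost surely on the event $\{\sum_j\E[m_j^2|\Fc_j]<\infty\}$. For any $\lambda,t>0$, with probability at least $1-2e^{-t}$,
\[
\Big|\sum_{j\le l}m_j\Big|\le\frac\lambda2\sum_{j\le l}\big(m_j^2+\E[m_j^2|\Fc_j]\big)+\frac t\lambda\quad\text{for all } l.
\]
\end{lemma}

The second assertion follows from $e^{x-x^2/2}\le1+x+x^2/2$ and the maximal inequality for nonnegative supermartingales.

\subsection{Outline}

Section~\ref{sec.algorithm} states the problem, method, and assumptions. Section~\ref{sec.euler} constructs the functions $u$. Sections~\ref{sec.primal} and~\ref{sec.multipliers} prove the rates for the iterates and multipliers. Section~\ref{sec.lower} gives the matching examples, and Section~\ref{sec.conclusion} concludes.

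\section{Problem and Algorithm Descriptions}\label{sec.algorithm}

Let $f:\R^n\to\R$ and $c:\R^n\to\R^m$, and consider
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x)\quad\text{subject to}\quad c(x)=0.
\end{equation}
Given an iterate $X_k$, a gradient estimate $G_k$, and a symmetric matrix $H_k$, the method computes
\begin{equation}\label{eq.sqp}
\begin{bmatrix}H_k&\nabla c(X_k)\\ \nabla c(X_k)^T&0\end{bmatrix}
\begin{bmatrix}D_k\\Y_k\end{bmatrix}=-\begin{bmatrix}G_k\\c(X_k)\end{bmatrix},
\qquad X_{k+1}=X_k+\alpha_kD_k.
\end{equation}
There is a filtration $\{\Fc_k\}$ for which $(X_k,H_k)$ is $\Fc_k$-measurable and $(G_k,\alpha_k)$ is $\Fc_{k+1}$-measurable. The next three assumptions are taken from \cite{CJW23} and are in force throughout.

\begin{assumption}\label{ass.opt}
The iterates lie in an open convex set $\Xc$. On $\Xc$, the function $f$ is bounded below, $c$ is bounded, $\nabla f$ and $\nabla c$ are bounded and Lipschitz, and $\nabla c$ has full column rank with singular values bounded away from zero.
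\end{assumption}

\begin{assumption}\label{ass.g}
The error $\Delta_k:=G_k-\nabla f(X_k)$ satisfies $\E[\Delta_k|\Fc_k]=0$ and $\E[|\Delta_k|^2|\Fc_k]\le\sigma^2$ for a constant $\sigma$.
\end{assumption}

\begin{assumption}\label{ass.H}
For constants $\kappa_H,\zeta>0$, one has $|H_k|\le\kappa_H$, and $d^TH_kd\ge\zeta|d|^2$ whenever $\nabla c(X_k)^Td=0$.
\end{assumption}

Fix a deterministic positive sequence $\{\beta_k\}$ with $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$, and define the event
\[
\Ec:=\{\alpha_k=\bar\alpha\beta_k+O(\beta_k^2)\text{ for some }\bar\alpha>0\}.
\]
In \cite{CJW23}, $\alpha_k$ is a fixed multiple of $\beta_k$, so $\Ec$ always occurs. The adaptive method of \cite{BCRZ21}, run with fixed Lipschitz constants, selects $\alpha_k$ from an interval of length $O(\beta_k^2)$. The left endpoint is $\beta_k$ times a positive function of the merit and ratio parameters. Hence $\Ec$ occurs whenever those parameters are eventually constant. We never require them to be small.

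Our rates need one more assumption, which is invoked explicitly when used.

\begin{assumption}\label{ass.tame}
The restrictions of $f$ and $c$ to each closed ball in $\Xc$ are definable. Moreover, $H_k=\mathcal H(X_k)$ for a Lipschitz map $\mathcal H$ on $\Xc$ whose values are symmetric and obey the bounds of Assumption~\ref{ass.H} at every point.
\end{assumption}

Let $\Pi(x)$ be the orthogonal projector onto the null space of $\nabla c(x)^T$, and set
\[
\Psi(x):=|\Pi(x)\nabla f(x)|^2+|c(x)|.
\]
The zeros of $\Psi$ are the (primal) \emph{stationary points} of \eqref{prob}. Near any compact set of feasible points in $\Xc$, full rank of $\nabla c$ gives the standard error bound
\begin{equation}\label{eq.eb}
|x-\hat x|\le C|c(x)|,\quad\text{where $\hat x$ is a feasible point nearest to $x$.}
\end{equation}
With $\Pi_k:=\Pi(X_k)$, define $B_k:=\Pi_k(\Pi_kH_k\Pi_k+I-\Pi_k)^{-1}\Pi_k$, so that $\kappa_H^{-1}\Pi_k\preceq B_k\preceq\zeta^{-1}\Pi_k$. Solving \eqref{eq.sqp} gives
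\begin{equation}\label{eq.D}
D_k=-B_k(\nabla f(X_k)+\Delta_k)-(I-B_kH_k)(\nabla c(X_k)^\dagger)^Tc(X_k).
\end{equation}
Under Assumption~\ref{ass.tame}, the same formula defines a Lipschitz map $B$ on $\Xc$ with $B_k=B(X_k)$.

The effect of the noise is measured by
\[
q_k:=\beta_k^2(1+|\Delta_k|^2),\qquad\bar q_k:=\sum_{j\ge k}q_j,\qquad\Xi_k[u]:=\beta_k\nabla u(X_k)^TB_k\Delta_k.
\]
Since $\sum\E q_k<\infty$, we have $\bar q_k\to0$ almost surely. If $\beta_k\asymp k^{-\gamma}$, then $\sum k^t\E q_k<\infty$ for $t<2\gamma-1$, so almost surely
\begin{equation}\label{eq.qtail}
\bar q_k=O(k^{-t})\quad\text{for all }t<2\gamma-1.
\end{equation}
For each fixed $u$ with bounded gradient, $\sum_k\Xi_k[u]$ converges almost surely by Lemma~\ref{lem.mart}.

The following lemma is a pathwise form of the merit function argument in \cite{BCRZ21,CJW23}.

\begin{lemma}\label{lem.basic}
Almost surely on $\Ec$, the following hold.
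\begin{enumerate}[label=(\alph*)]
\item $|X_{k+1}-X_k|^2=O(q_k)$. Uniformly over all $u$ whose gradient is $\kappa$-Lipschitz and bounded by $\kappa$ on $\Xc$,
\[
u(X_{k+1})=u(X_k)-\bar\alpha\beta_k\nabla u(X_k)^TB_k\nabla f(X_k)-\bar\alpha\,\Xi_k[u]+O\big(\kappa\beta_k|c(X_k)|+\kappa q_k\big).
\]
\item $c(X_k)\to0$ and $\sum_{j\ge k}\beta_j|c(X_j)|=O(|c(X_k)|+\bar q_k)$.
\item $f(X_k)$ has a finite limit $\bar f$, and
\begin{equation}\label{eq.Sigma}
\Sigma_k:=\sum_{j\ge k}\beta_j\Psi(X_j)=O\Big(|f(X_k)-\bar f|+|c(X_k)|+\Big|\sum_{j\ge k}\Xi_j[f]\Big|+\bar q_k\Big).
\end{equation}
In particular, $\liminf_k\Psi(X_k)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq.D}, $|D_k|\le C(1+|\Delta_k|)$. Thus $\alpha_k^2|D_k|^2$ and $|\alpha_k-\bar\alpha\beta_k||D_k|$ are $O(q_k)$, and Taylor's theorem gives (a). Since $\nabla c(X_k)^TD_k=-c(X_k)$, it also gives
\[
|c(X_{k+1})|\le(1-\bar\alpha\beta_k)|c(X_k)|+O(q_k).
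\]
Summation yields the bound in (b) and convergence of $|c(X_k)|$. The limit is zero because $\sum\beta_k=\infty$. For $\phi:=f+K|c|$ with $K$ large, the last display and (a) with $u=f$ give, for some $\delta>0$,
\[
\phi(X_{k+1})\le\phi(X_k)-\delta\beta_k\Psi(X_k)-\bar\alpha\,\Xi_k[f]+O(q_k).
\]
The last two terms form convergent series, and $\phi$ is bounded below. Hence $\phi(X_k)$ converges, and summation proves (c).
\end{proof}

\section{Construction of Euler functions}\label{sec.euler}

Let Assumption~\ref{ass.tame} hold and let $\bar x\in\Xc$ be feasible. We call $u\in C^1(\R^n)$ an \emph{Euler function} at $\bar x$, with constant $\kappa\ge1$ and radius $\epsilon>0$, if it has two properties. First, $u(\bar x)=0$, $\nabla u(\bar x)=0$, and $\nabla u$ is $\kappa$-Lipschitz and bounded by $\kappa$. Second, every $x$ with $|x-\bar x|\le\epsilon$ lies in $\Xc$ and satisfies, for some $\lambda\in[\frac12,\kappa]$ depending on $x$,
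\begin{equation}\label{eq.euler}
u(x)\ge\kappa^{-1}|x-\bar x|^2,\qquad\big|\nabla u(x)^TB(x)\nabla f(x)-\lambda\,(f(x)-f(\bar x))\big|\le\kappa|c(x)|.
\end{equation}
The model is Euler's identity for a homogeneous $f$, where $u=\frac12|x|^2$.

Theorem~\ref{thm.euler} provides Euler functions with a constant that is uniform in $\bar x$ and a radius that depends definably on $\bar x$. To see the idea, note that $\rho\,d/d\rho$ stretches a displacement of size $\rho^\lambda$ at the rate $\lambda$. We build a potential whose gradient imitates these rates, so that it is nearly tangent to a stratification. We then correct it to be exactly tangent.

For the six lemmas below, let $Z\subset\R^N$ be stratified as in Lemma~\ref{lem.strat}. Let $W$ be a Lipschitz map from a neighborhood of $Z$ to symmetric matrices with eigenvalues in $[C_0^{-2},C_0^2]$. Given $\bar z\in Z$ and a matrix $\Phi$ with $|\Phi|,|\Phi^{-1}|\le C_0$, a \emph{chart at $\bar z$} is the set $\Phi(Z-\bar z)$, filtered by the sets $\Phi(Z^j-\bar z)\cup\{0\}$. Its pieces are $\{0\}$ and the nonempty sets $\Phi(A-\bar z)\setminus\{0\}$, where $A$ is an original piece. Their number is at most a fixed $M$.

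Within a chart we reuse the symbols $Z$, $Z^j$, $S_j$, and $T_z$; thus $T_0=\{0\}$. Let $P_z$ be the orthogonal projector onto $T_z$, and set $Q_z:=I-P_z$, $d_j:=\dist(\cdot,Z^j)$, $d_A:=\dist(\cdot,A)$, and $L(r):=\log(1/r)$. An integer $\Lambda\ge2$ will be chosen at the end. \emph{In this section, $C$ depends neither on the chart nor on $\Lambda$}, while $C_\Lambda$ may depend on $\Lambda$.

\begin{lemma}\label{lem.geom}
Lemma~\ref{lem.strat}(ii) holds in every chart. For $j\ge1$ and $p\in S_j$,
\begin{align}
|Q_zP_p|&\le C|z-p|/d_{j-1}(p)&&\text{if }z\in Z,\label{eq.g1}\\
|P_z-P_p|&\le C|z-p|/d_{j-1}(p)&&\text{if }z\in S_j,\label{eq.g2}\\
|Q_p(z-p)|&\le C|z-p|^2/d_{j-1}(p)&&\text{if $z$ and $p$ lie in one piece},\label{eq.g3}\\
d_j(p+t)&\le C|t|^2/d_{j-1}(p)&&\text{if }t\in T_p.\label{eq.g4}
\end{align}
\end{lemma}

\begin{proof}
Transport the original field to the chart and multiply it by $\max\{0,1-|\cdot-p|/d_{j-1}(p)\}$. The product vanishes at $0$ and has the required Lipschitz constant. Since $Q_zt=Q_z(w(p)-w(z))$, we get \eqref{eq.g1}. For subspaces of equal dimension $|P_z-P_p|=|Q_zP_p|$, which gives \eqref{eq.g2}.

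In the original stratification, integrate $Q_p\pi'=Q_p(P_\pi-P_p)\pi'$ along a path $\pi$ from Lemma~\ref{lem.strat}(iii). This gives \eqref{eq.g3}. The inequality passes to charts because $|Q_ph|=\dist(h,T_p)$, and adding a point to $Z^{j-1}$ can only decrease $d_{j-1}$.

For $s\in[0,1]$, let $z\in Z^j$ be nearest to $p+st$, so $|z-p|\le2|t|$. Move $z$ within its stratum with velocity $P_zt$. This shows that the upper right derivative of the Lipschitz function $s\mapsto d_j(p+st)$ is at most $|Q_zt|$. Now \eqref{eq.g1} gives \eqref{eq.g4}.
\end{proof}

\begin{lemma}\label{lem.finite}
There is a definable $\epsilon_0:Z\to(0,\frac12]$ with the following property. In any chart at $\bar z$, let $0<\rho<\epsilon_0(\bar z)$, and let $z_0,\dots,z_{N+1}\in Z$ satisfy $\rho\le|z_l-z_0|\le1$ for $l\ge1$. Then there are $e_l\in T_{z_l}$ such that
\[
\Big|e_l-e_0-\frac{L(|z_l-z_0|)}{L(\rho)}(z_l-z_0)\Big|\le\frac2\Lambda|z_l-z_0|\quad\text{for }l\ge1.
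\]
\end{lemma}

\begin{proof}
Call $\rho\in(0,1)$ bad for $\bar z$ if there are a chart at $\bar z$, points $z_l$ in it, and numbers $\lambda_l\in[0,1]\cap\frac1{2\Lambda}\mathbb Z$ with $\rho^{\lambda_l+1/(2\Lambda)}\le|z_l-z_0|\le\rho^{\lambda_l}$, for which no tangent vectors satisfy
\begin{equation}\label{eq.grid}
|e_l-e_0-\lambda_l(z_l-z_0)|\le|z_l-z_0|/\Lambda\quad\text{for all }l\ge1.
\end{equation}
The $\lambda_l$ range over finitely many rationals, so badness is a definable condition on $(\bar z,\rho)$. Let $\epsilon_0(\bar z)$ be the smaller of $\frac12$ and the infimum of the bad $\rho$. It suffices to show that this is positive.

If it is zero, definable choice gives fixed $\lambda_l$ and definable witnesses $z_l(\rho)=\Phi(\rho)(\pi_l(\rho)-\bar z)$ for all small $\rho$. For small $\rho$, each curve $\pi_l$ is $C^1$, and it either equals $\bar z$ or stays in a single original stratum and avoids $\bar z$. Hence $e_l:=\rho\,\Phi(\rho)\pi_l'(\rho)$ is tangent at $z_l(\rho)$. Apply (D1) to $\pi_l-\pi_0$, whose exponent lies in $[\lambda_l,\lambda_l+\frac1{2\Lambda}]$. It shows that \eqref{eq.grid} holds for small $\rho$, a contradiction.
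\end{proof}

Decrease $\epsilon_0(\bar z)$ so that it is at most the distance from $\bar z$ to every original piece whose closure misses $\bar z$. It remains positive and definable. From now on take $\Phi=W(\bar z)^{-1/2}$ and replace $W$ by $y\mapsto\Phi W(\bar z+\Phi^{-1}y)\Phi$, so that $W(0)=I$.

A statement holds \emph{near $0$} if it holds for points of norm at most $\delta\epsilon_0(\bar z)$, where $\delta>0$ may depend on $\Lambda$ but not on $\bar z$. In this section, $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $\bar z$. Near $0$ we can discard all pieces whose closures miss $0$. Then $d_A(y)\le|y|$ for every piece $A$, and each $d_j(y)$ equals some $d_A(y)$.

Call $r\in(0,1)$ \emph{active} at $y$ if $d_A(y)^\Lambda\le r\le d_A(y)$ for some piece $A$. Define
\[
a(y,r):=\exp\int_r^1\frac{\mathbf 1\{s\text{ active at }y\}}{L(s)}\,\frac{ds}s,\qquad\omega(z,y):=a(z,|y-z|)\,|y-z|,
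\]
and let $J(y)$ be the union over all pieces of $[\frac12d_A(y),2d_A(y)]$ and $[(\frac12d_A(y))^\Lambda,(2d_A(y))^\Lambda]$. The set $J(y)$ has measure at most $C_\Lambda$ with respect to $dr/r$.

\begin{lemma}\label{lem.rate}
The following hold near $0$.
\begin{enumerate}[label=(\alph*)]
\item $1\le a\le\Lambda^M$, $a(0,r)=1$, and $a$ is continuous for $r>0$. In $r$, the function $a(y,r)$ is nonincreasing and $r\,a(y,r)$ is nondecreasing.
\item If $r\notin J(y)$ and $|y'-y|\le r/2$, then $r$ is active at $y'$ exactly when it is active at $y$.
\item For fixed $K\ge1$, if $|y'-y|\le Kr$ and $r/K\le r'\le Kr$, then $a(y',r')=(1+o(1))\,a(y,r)$.
\item If $0<r\le d:=d_A(y)$ for a piece $A$, then $|a(y,d)-a(y,r)L(d)/L(r)|\le a(y,r)/\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each piece contributes at most $\log\Lambda$ to the integral. Active scales satisfy $s\le|y|$, so $1/L(s)=o(1)$. Continuity follows by dominated convergence.

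(b) Suppose that $A$ makes $r$ active at exactly one of the two points, and put $d=d_A(y)$ and $d'=d_A(y')$. Then $\max\{d,d'\}\ge r\ge2|d-d'|$, so $d/2\le d'\le2d$. Also, $r$ lies between $d$ and $d'$ or between $d^\Lambda$ and $(d')^\Lambda$. Thus $r\in J(y)$.

(c) By (b), the two integrals differ only over $J(y)\cup[r/K,2Kr]$. This set has bounded measure for $ds/s$, and the integrands are $o(1)$.

(d) If $r\ge d^\Lambda$, all of $[r,d]$ is active and the left side is zero. Otherwise both of its terms lie in $[0,a(y,r)/\Lambda]$.
\end{proof}

Parts (a) and (c) imply that $r'a(y',r')\le2Kr\,a(y,r)$ near $0$ whenever $|y'-y|\le Kr$ and $r'\le Kr$. We use this comparison without further comment.

\begin{lemma}\label{lem.potential}
Near $0$ there is a function $V$ with $V(0)=0$, $\nabla V(0)=0$, and $C_\Lambda$-Lipschitz gradient that has the following property. For $z\in Z$ and $y\in\R^N$ with $\rho:=|y-z|>0$, there is a symmetric matrix $K$ such that
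\[
|\nabla V(y)-\nabla V(z)-K(y-z)|=o(1)\rho\quad\text{and}\quad|(K-a(z,\rho)I)Q_z|=o(1).
\]
\end{lemma}

\begin{proof}
Let $\mu(y,r):=a(y,r)\mathbf 1\{r\text{ active at }y\}/L(r)$, so that $\int_\rho^1\mu(y,r)\,dr/r=a(y,\rho)-1$. Let $\tilde V_r(y):=\frac12d_j(y)^2$ for the least $j$ with $d_j(y)\le r$, and let $\tilde V_r(y):=0$ if there is no such $j$. Let $\chi_r$ be the dilate of a fixed smooth probability density, supported in the ball of radius $r/4$. Define
\[
V_r:=\chi_r*\big(\mu(\cdot,r)\tilde V_r\big),\qquad V(y):=\tfrac12|y|^2+\int_0^1V_r(y)\,\frac{dr}r.
\]
For $i=0,1,2$,
\begin{equation}\label{eq.Vr}
|\nabla^iV_r(y)|\le Cr^{2-i}\sup_{|y'-y|\le r/4}\mu(y',r).
\end{equation}
The supremum vanishes unless $r\le4|y|/3$, so it is $o(1)$. For $r\notin J(y)$ it is at most $2\mu(y,r)$ by Lemma~\ref{lem.rate}(b,c). Therefore $V$ is $C^1$, it vanishes at $0$ with its gradient, and $\int_0^1|\nabla^2V_r(y)|\,dr/r\le C_\Lambda$. This proves the Lipschitz bound.

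For $z\in Z$, set
\[
E=E(z,r):=\mathbf 1\{r\in J(z)\}+\sum_A\min\{d_A(z)/r,\ r/d_A(z)\},
\]
so that $\int_0^1E\,dr/r\le C_\Lambda$. We claim that
\begin{equation}\label{eq.hess}
|(\nabla^2V_r(y)-\mu(z,r)I)Q_z|\le o(1)\,(E+\mu(z,r))\quad\text{if }|y-z|\le r/4.
\end{equation}
If $E\ge\frac1{10}$, this follows from \eqref{eq.Vr}. Suppose that $E<\frac1{10}$, so $r\notin J(z)$. If $r$ is inactive at $z$, the left side vanishes by Lemma~\ref{lem.rate}(b).

It remains to treat active $r$. Then $|z|\ge r$ and $E>0$, and every $d_A(z)$ is at most $Er$ or at least $r/E$. Let $j\ge1$ be least with $d_j(z)\le Er$, and let $p\in Z^j$ be nearest to $z$. Since $d_{j-1}(z)\ge r/E$, we have $d_{j-1}\ge r/(2E)$ within distance $2r$ of $z$. In particular $p\in S_j$, and $\tilde V_r(y')=\frac12d_j(y')^2$ for $|y'-z|\le r/2$. For such $y'$ we show that
\begin{equation}\label{eq.flat}
\big|d_j(y')-|Q_p(y'-p)|\big|\le CEr.
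\end{equation}
The upper bound on $d_j(y')$ follows from \eqref{eq.g4} with $t=P_p(y'-p)$. For the lower bound, let $z'\in Z^j$ be nearest to $y'$. Then $|z'-z|<2r$, so $z'$ lies in a piece $A\subseteq S_j$ with $d_A(z)\le Er$. Choose $p'\in A$ with $|p'-z|\le2Er$. By \eqref{eq.g2} and \eqref{eq.g3},
\[
|Q_p(z'-p)|\le|p'-p|+|P_p-P_{p'}||z'-p'|+|Q_{p'}(z'-p')|\le CEr.
\]
Since $d_j(y')\ge|Q_p(y'-z')|$, we obtain \eqref{eq.flat}.

Thus, for $|y'-z|\le r/2$, the function $\mu(y',r)\tilde V_r(y')$ differs from the quadratic $\frac12\mu(z,r)|Q_p(y'-p)|^2$ by at most $(CE+o(1))\mu(z,r)r^2$. Convolution gives
\[
|\nabla^2V_r(y)-\mu(z,r)Q_p|\le(CE+o(1))\mu(z,r).
\]
Moreover, $|P_pQ_z|\le CE$ by \eqref{eq.g1}, and $\mu(z,r)=o(1)$. This proves \eqref{eq.hess}.

Finally, take $K:=I+\int_{4\rho}^1\int_0^1\nabla^2V_r(z+s(y-z))\,ds\,dr/r$. By \eqref{eq.Vr}, the scales $r<4\rho$ contribute $o(1)\rho$ to $\nabla V(y)-\nabla V(z)$. Integrating \eqref{eq.hess} gives $|(K-a(z,4\rho)I)Q_z|=o(1)$, and Lemma~\ref{lem.rate}(c) completes the proof.
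\end{proof}

Let $\Wc(\eta)$ be the set of $C^1$ functions $h$, defined near $0$, with $h(0)=0$, $\nabla h(0)=0$, and $|\nabla h(y)-\nabla h(z)|\le\eta\,\omega(z,y)$ for all $y,z$ near $0$. For a fixed $\eta\ge1/\Lambda$ and $h\in\Wc(\eta)$, consider
\[
v:=W\nabla(V+h),\qquad R(z,y):=v(y)-v(z)-a(z,|y-z|)(y-z).
\]
Both factors of $(W-I)\nabla(V+h)$ are Lipschitz and vanish at $0$, so this product has Lipschitz constant $o(1)$. Lemma~\ref{lem.potential} and the symmetry of $K$ therefore give, for $z\in Z$ and $y$ near $0$,
\begin{equation}\label{eq.R}
|Q_zR(z,y)|\le2\eta\,\omega(z,y),\qquad\text{and}\qquad|R(z,y)|\le2\eta\,\omega(z,y)\ \text{ if }P_z(y-z)=0.
\end{equation}
The next lemma shows that tangency on $Z^{j-1}$ forces near tangency on $Z^j$.

\begin{lemma}\label{lem.defect}
Let $j\ge1$ and suppose that $v$ is tangent on $Z^{j-1}$ near $0$. Then $b(z):=Q_zv(z)$ satisfies $|b(z)-b(z')|\le C\eta\,\omega(z,z')$ for all $z,z'\in Z^j$ near $0$.
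\end{lemma}

\begin{proof}
Let $z\in S_j$. For $i<j$, let $p_i\in Z^i$ be nearest to $z$ and put $\delta_i:=d_i(z)$. Note that $P_{p_i}(z-p_i)=0$. First let $z'\in Z^j$ satisfy $0<\rho:=|z'-z|\le\delta_{j-1}$, and write $a:=a(z,\rho)$.

Apply Lemma~\ref{lem.finite} to $z,z',p_0,\dots,p_{j-1}$, repeating points if necessary, and multiply the resulting vectors by $a$. With Lemma~\ref{lem.rate}(d), this gives $e\in T_z$, $e'\in T_{z'}$, and $e_i\in T_{p_i}$ such that
\[
|e'-e-a(z'-z)|\le C\eta a\rho,\qquad|e_i-e-a(z,\delta_i)(p_i-z)|\le C\eta a\delta_i.
\]
Set $g:=v(z)-e$, $g':=v(z')-e'$, and $t_i:=v(p_i)-e_i\in T_{p_i}$. Apply \eqref{eq.R} to $R(z',z)$ and $R(p_i,z)$, and use Lemma~\ref{lem.rate}(c) and $a(z,\delta_i)\le a$. We obtain
\begin{equation}\label{eq.ti}
|Q_{z'}(g'-g)|\le C\eta a\rho,\qquad|t_i-g|\le C\eta a\delta_i.
\end{equation}

By induction on $i<j$, we find a tangent field $w_i$ on $Z$ with Lipschitz constant at most $C\eta a$ and with $|g-w_i(z)|\le C\eta a\delta_i$. Since $t_0=0$, we can take $w_0=0$. If $\delta_i\ge\delta_{i-1}/2$, take $w_i=w_{i-1}$. Otherwise $p_i\in S_i$ and $d_{i-1}(p_i)\ge\delta_{i-1}/2$. The tangent vector $t_i-w_{i-1}(p_i)$ has norm at most $C\eta a\delta_{i-1}$. Extend it by Lemma~\ref{lem.strat}(ii) and add the extension to $w_{i-1}$. The sum $w_i$ satisfies $w_i(p_i)=t_i$, so \eqref{eq.ti} completes the step.

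Let $w:=w_{j-1}$. Then $b(z)=Q_z(g-w(z))$. The choice $z'=p_{j-1}$ yields
\begin{equation}\label{eq.bsize}
|b(z)|\le C\eta\,a(z,d_{j-1}(z))\,d_{j-1}(z).
\end{equation}
If $\rho<\delta_{j-1}$, then $z'\in S_j$ and
\[
b(z')-b(z)=Q_{z'}(g'-g)+Q_{z'}(w(z)-w(z'))+(Q_{z'}-Q_z)(g-w(z)).
\]
Each term has norm at most $C\eta a\rho$, the last by \eqref{eq.g2}. Finally, if $z,z'\in Z^j$ and $|z-z'|\ge d_{j-1}(z)$, then both points are within $2|z-z'|$ of $Z^{j-1}$. Since $b=0$ on $Z^{j-1}$, \eqref{eq.bsize} gives $|b(z)|+|b(z')|\le C\eta\,\omega(z,z')$.
\end{proof}

We remove the defect $b$ with a weighted version of Whitney's extension theorem.

\begin{lemma}\label{lem.whitney}
Let $F\ni0$ be a set of points near $0$. Suppose that $\nu:F\to\R^N$ has $\nu(0)=0$ and, for all $z,z'\in F$,
\[
|\nu(z)-\nu(z')|\le\eta\,\omega(z,z'),\qquad|\nu(z)^T(z'-z)|\le\eta\,\omega(z,z')|z'-z|.
\]
Then some $g\in\Wc(C\eta)$ satisfies $\nabla g=\nu$ on $F$.
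\end{lemma}

\begin{proof}
By continuity we may take $F$ closed. Put $\ell_z(y):=\nu(z)^T(y-z)$. Whitney's construction \cite[Chapter~VI]{Ste70} gives a $C^1$ function $g$ with $g=0$ and $\nabla g=\nu$ on $F$, and $g=\sum_l\psi_l\ell_{z_l}$ off $F$. Here $z_l\in F$, and $\{\psi_l\}$ is a partition of unity with bounded overlap. For $y\in\operatorname{supp}\psi_l$ and $r:=\dist(y,F)$, one has $|y-z_l|\le Cr$ and $|\nabla^i\psi_l(y)|\le Cr^{-i}$ for $i\le2$.

Let $\hat y\in F$ be nearest to $y$. The hypotheses give
\[
|\ell_{z_l}(y)-\ell_{\hat y}(y)|+r|\nu(z_l)-\nu(\hat y)|\le C\eta\,a(y,r)r^2.
\]
Differentiating $g-\ell_{\hat y}=\sum_l\psi_l(\ell_{z_l}-\ell_{\hat y})$ with $\hat y$ fixed, we find
\[
|\nabla g(y)-\nu(\hat y)|\le C\eta\,a(y,r)r,\qquad|\nabla^2g(y)|\le C\eta\,a(y,r).
\]
If $|y'-y|\le r/2$, integrate the second bound along the segment. Otherwise, $\hat y$ and the point of $F$ nearest to $y'$ are within $4|y'-y|$ of $y$, and we combine the first bound at $y$ and $y'$ with the hypothesis on $\nu$. In both cases $|\nabla g(y')-\nabla g(y)|\le C\eta\,\omega(y,y')$.
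\end{proof}

\begin{theorem}\label{thm.euler}
Suppose that Assumption~\ref{ass.tame} holds. Let $\Bc\subset\Xc$ be a closed ball, let $\bar f\in\R$, and let $\Mc:=\{x\in\Bc:c(x)=0,\ f(x)=\bar f\}$. There are $\kappa\ge1$ and a definable $\epsilon:\Mc\to(0,1)$ such that each $\bar x\in\Mc$ has an Euler function with constant $\kappa$ and radius $\epsilon(\bar x)$.
\end{theorem}

\begin{proof}
\emph{Step 1: exact tangency.} In the setting of the lemmas, list the pieces as $A_1=\{0\},A_2,\dots$, with those in $S_j$ before those in $S_{j+1}$. Put $F_i:=A_1\cup\dots\cup A_i$. For $h=0\in\Wc(1/\Lambda)$, the field $v$ is tangent on $F_1$. Suppose that $h\in\Wc(\eta)$ makes $v$ tangent on $F_{i-1}$ near $0$, and that $A_i\subseteq S_j$. For $z\in F_i$ near $0$, define
\[
\nu(z):=-(Q_zW(z)Q_z+P_z)^{-1}b(z).
\]
Then $P_z\nu(z)=0$, $Q_zW(z)\nu(z)=-b(z)$, and $\nu=0$ on $F_{i-1}$.

We check the hypotheses of Lemma~\ref{lem.whitney} with $C\eta$ in place of $\eta$. If one of $z,z'$ is in $F_{i-1}$, or if $|z-z'|\ge d_{j-1}(z)$, then Lemma~\ref{lem.defect} and \eqref{eq.bsize} give $|\nu(z)|+|\nu(z')|\le C\eta\,\omega(z,z')$, which suffices. Otherwise $z,z'\in A_i$ and $|z-z'|<d_{j-1}(z)$. The inverse matrices above are bounded by $C$ and, by \eqref{eq.g2}, differ by at most $C|z-z'|/d_{j-1}(z)$. The first hypothesis thus follows from Lemma~\ref{lem.defect} and \eqref{eq.bsize}. The second follows from $\nu(z)^T(z'-z)=\nu(z)^TQ_z(z'-z)$, \eqref{eq.g3}, and \eqref{eq.bsize}.

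Adding the resulting function $g$ to $h$ makes $v$ tangent on $F_i$. After at most $M$ steps, we have $h\in\Wc(\eta)$ with $\eta=C/\Lambda$ for which $v$ is tangent on all of $Z$ near $0$. The gradient of $U:=V+h$ is $C_\Lambda$-Lipschitz. Lemma~\ref{lem.potential} with $z=0$ gives $|\nabla U(y)-y|\le2\eta|y|$. Hence $U(y)\ge|y|^2/4$ if $\Lambda$ is large.

\emph{Step 2: application to the graph of $f$.} We may assume that $\Mc\ne\emptyset$. Let $\mathcal C$ be the set of feasible points in a closed ball in $\Xc$ that is concentric with $\Bc$ and slightly larger. Take $N=n+1$ and
\[
Z:=\{(x,f(x)):x\in\mathcal C\}\cup(\mathcal C\times\{\bar f\}),\qquad W(x,t):=\begin{bmatrix}B(x)+I-\Pi(x)&0\\0&1\end{bmatrix}.
\]
Stratify $Z$ compatibly with its two displayed parts. Apply Step 1 at $\bar z=(\bar x,\bar f)$ and express $U$ and $v=W\nabla U$ in the original coordinates. The matrix $\Phi$ is block diagonal and fixes the last coordinate vector $\mathbf e$. Define $u(x):=U(x,\bar f)$.

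Let $x$ be feasible and near $\bar x$, and set $z=(x,\bar f)$ and $y=(x,f(x))$. Tangency to $\mathcal C\times\{\bar f\}$ forces $(I-\Pi(x))\nabla u(x)=0$ and $v(z)=(B(x)\nabla u(x),0)$. Tangency to the graph gives $(-\nabla f(x),1)^Tv(y)=0$. The vector $y-z$ is orthogonal to $T_z$ in the chart, so \eqref{eq.R} yields
\[
v(y)-v(z)=a\,(f(x)-\bar f)(\mathbf e+\mathbf e'),\quad\text{where }1\le a\le\Lambda^M\text{ and }|\mathbf e'|\le C/\Lambda.
\]
Take the inner product with $(-\nabla f(x),1)$, and fix $\Lambda$ large enough, independently of $\bar x$. We obtain
\[
\nabla u(x)^TB(x)\nabla f(x)=\lambda\,(f(x)-\bar f)\quad\text{with }\tfrac12\le\lambda\le2\Lambda^M.
\]

All of this holds on a ball of radius $\delta\epsilon_0(\bar z)$ about $\bar x$, with $\delta$ independent of $\bar x$. Multiply $u$ by a smooth cutoff at that scale that equals $1$ on the ball of half the radius. Since $u(\bar x)=0$ and $\nabla u(\bar x)=0$, the bounds on $\nabla u$ stay uniform. After decreasing $\delta$ if necessary, \eqref{eq.eb} and Lipschitz continuity extend the identity to \eqref{eq.euler} with $\epsilon(\bar x):=\delta\epsilon_0(\bar x,\bar f)/4$.
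\end{proof}

\section{Convergence of primal iterates}\label{sec.primal}

The main result of the paper is Theorem~\ref{thm.main}. We first record that convergence to a strict minimizer needs neither Assumption~\ref{ass.tame} nor a PL inequality.

\begin{proposition}\label{prop.strict}
Almost surely on $\Ec$, if a strict local minimizer $x_\star\in\Xc$ of \eqref{prob} is an accumulation point of $\{X_k\}$, then $X_k\to x_\star$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem.basic}, all accumulation points in $\Xc$ are feasible with the same objective value, and $|X_{k+1}-X_k|\to0$. Without convergence there would be accumulation points at every small distance from $x_\star$, which contradicts strictness.
\end{proof}

The PL condition of \cite[Section~3]{CJW23}, on a closed ball in $\Xc$, makes $x_\star$ a strict local minimizer and the only stationary point in that ball. The confinement hypothesis of that paper and $\liminf\Psi(X_k)=0$ make $x_\star$ an accumulation point. Proposition~\ref{prop.strict} therefore recovers its theorem on primal iterates.

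For the general case, fix a compact set $\Kc\subset\Xc$ and let
\[
\Ec_\Kc:=\Ec\cap\{X_k\in\Kc\text{ for all large }k\}.
\]
Call $\theta\in[\frac12,1)$ a \emph{\L ojasiewicz exponent} on $\Kc$ if every stationary $\bar x\in\Kc$ has a neighborhood in which all feasible $x$ satisfy
\begin{equation}\label{eq.loj}
|f(x)-f(\bar x)|^\theta\le C|\Pi(x)\nabla f(x)|.
\end{equation}
Under Assumption~\ref{ass.tame} such a $\theta$ exists. This follows from the definable gradient inequality \cite{BDLS07} for $f$ plus the indicator of the feasible set, polynomial boundedness, and compactness. By \eqref{eq.loj} and compactness, $f$ takes only finitely many values at stationary points in $\Kc$. On $\Ec_\Kc$, the limit $\bar f$ of Lemma~\ref{lem.basic}(c) is one of them.

Two more lemmas are needed. The first bounds the weighted tail of the objective gaps.

\begin{lemma}\label{lem.tail}
Let $\theta$ be a \L ojasiewicz exponent on $\Kc$. Almost surely on $\Ec_\Kc$,
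\begin{equation}\label{eq.gap}
\Gamma_k:=|f(X_k)-\bar f|+|c(X_k)|=O\big(\Psi(X_k)^{1/(2\theta)}\big).
\end{equation}
If also $\beta_k\asymp k^{-\gamma}$ with $\frac{2\theta}{2\theta+1}<\gamma<1$, then $\sum_{j\ge k}\beta_j\Gamma_j=O(k^{-2s})$ for every $s<s_\star$.
\end{lemma}

\begin{proof}
The iterates approach the compact set $\{x\in\Kc:c(x)=0,\ f(x)=\bar f\}$. Near each of its points, $(|f-\bar f|+|c|)^{2\theta}\le C\Psi$. At a stationary point this follows from \eqref{eq.eb} and \eqref{eq.loj}, and at any other point $\Psi$ is positive. This proves \eqref{eq.gap}.

Suppose that $\Sigma_k=O(k^{-t})$ for some $t\ge0$; this is true for $t=0$. Then some $j\in[k,2k]$ has $\Psi(X_j)=O(k^{-(t+1-\gamma)})$. Also, $\E[\Xi_i[f]^2|\Fc_i]\le C\beta_i^2\Psi(X_i)$. For each rational $b\in(0,(t+\gamma)/2)$, summation over dyadic blocks gives $\sum_ii^{2b}\beta_i^2\Psi(X_i)<\infty$. By Lemma~\ref{lem.mart} the series $\sum_ii^b\Xi_i[f]$ converges, and summation by parts gives $\sum_{i\ge j}\Xi_i[f]=O(j^{-b})$.

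Insert these bounds, \eqref{eq.qtail}, and \eqref{eq.gap} into \eqref{eq.Sigma} at the index $j$. Since $\Sigma_{2k}\le\Sigma_j$, we get $\Sigma_k=O(k^{-t'})$ for all
\[
t'<\min\Big\{\frac{t+1-\gamma}{2\theta},\ \frac{t+\gamma}2,\ 2\gamma-1\Big\}.
\]
As $2\gamma-1<\gamma$, the supremum of the admissible $t$ is therefore at least $t_\star:=\min\{\frac{1-\gamma}{2\theta-1},\,2\gamma-1\}$. H\"older's inequality and \eqref{eq.gap} give
\[
\sum_{j=k}^{2k}\beta_j\Gamma_j=O\big(k^{(1-\gamma)(1-1/(2\theta))}\,\Sigma_k^{1/(2\theta)}\big).
\]
Finally, $\frac{t_\star+1-\gamma}{2\theta}-(1-\gamma)=2s_\star>0$, so we may sum over dyadic blocks.
\end{proof}

The limit of the iterates is random, so an Euler function centered there cannot be inserted directly into a martingale estimate. The second lemma handles a whole net of centers at once, using only bounded variance.

\begin{lemma}\label{lem.net}
Let $\beta_k\asymp k^{-\gamma}$ and $0<s<\gamma-\frac12$. For each $k$, let $\mathcal U_k$ be a deterministic set of $O(k^n)$ continuously differentiable functions with bounded gradients. Almost surely there is a sequence $\delta_k\to0$ such that, for all large $k$, all $u\in\mathcal U_k$, and all $l\ge k$,
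\[
\Big|\sum_{j=k}^l\Xi_j[u]\Big|\le\delta_k\max_{k\le j\le l}|\nabla u(X_j)|^2+k^{-2s}.
\]
\end{lemma}

\begin{proof}
Choose $s'\in(s,\gamma-\frac12)$ and apply Lemma~\ref{lem.mart} with $\lambda=k^{2s'}$ and $t=(n+2)\log k$. The failure probabilities are summable over $k$ and $u\in\mathcal U_k$, so the Borel--Cantelli lemma applies. Since $\Xi_j[u]^2+\E[\Xi_j[u]^2|\Fc_j]\le C|\nabla u(X_j)|^2q_j$, the claim holds with $\delta_k=Ck^{2s'}\bar q_k$. This tends to zero by \eqref{eq.qtail}.
\end{proof}

\begin{theorem}\label{thm.main}
Suppose that Assumptions~\ref{ass.opt}--\ref{ass.tame} hold. Let $\Kc\subset\Xc$ be compact with \L ojasiewicz exponent $\theta$, and let $s_\star$ be given by \eqref{eq.exponent}. Almost surely on $\Ec_\Kc$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $\beta_k\asymp k^{-\gamma}$ with $\frac{2\theta}{2\theta+1}<\gamma<1$, then $\{X_k\}$ converges to a stationary point $X_\infty$, and
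\[
|X_k-X_\infty|=O(k^{-s})\quad\text{for every }s<s_\star.
\]
\item If some accumulation point $X_\infty$ of $\{X_k\}$ is a local minimizer of \eqref{prob}, then $X_k\to X_\infty$. If moreover $\beta_k\asymp k^{-\gamma}$ with $\frac12<\gamma<1$, then $|X_k-X_\infty|=O(k^{-s})$ for some $s>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $u$ be an Euler function at $\bar x$ with constant $\kappa$ and radius $\epsilon$. If $|X_j-\bar x|\le\epsilon$, then Lemma~\ref{lem.basic}(a) and \eqref{eq.euler} give
\begin{equation}\label{eq.step}
u(X_{j+1})=u(X_j)-\bar\alpha\lambda_j\beta_j(f(X_j)-f(\bar x))-\bar\alpha\,\Xi_j[u]+O(\beta_j|c(X_j)|+q_j),
\end{equation}
where $\lambda_j\in[\frac12,\kappa]$ and the implied constant depends on $u$ only through $\kappa$.

We use the following \emph{trapping criterion}. Let $r\le\epsilon$. Suppose that $|X_k-\bar x|\le r/(2\kappa)$, that $|X_{j+1}-X_j|\le r/2$ for $j\ge k$, and that
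\begin{equation}\label{eq.trap}
u(X_{l+1})-u(X_k)\le\frac{r^2}{8\kappa}\quad\text{whenever $l\ge k$ and }\max_{k\le j\le l}|X_j-\bar x|\le\frac r2.
\end{equation}
Then $|X_l-\bar x|\le r/2$ for all $l\ge k$. Indeed, $u(X_k)\le r^2/(8\kappa)$. Inductively, $X_{l+1}$ is within $r$ of $\bar x$ and $u(X_{l+1})\le r^2/(4\kappa)$, so \eqref{eq.euler} places it within $r/2$.

\emph{Step 1: convergence.} In case (a), let $\Sc:=\{x\in\Kc:c(x)=0,\ f(x)=\bar f\}$, treating each of the finitely many possible values $\bar f$ separately. In case (b), let $\Sc$ be the set of local minimizers in $\Kc$. In both cases $\{X_k\}$ accumulates at a point of $\Sc$.

Fix an integer $i\ge1$. For each $\bar x\in\Sc$, choose an Euler function and a number $r\in(0,1/i]$ that does not exceed its radius. In case (b), use \eqref{eq.eb} to take $r$ so small that $f-f(\bar x)\ge-C|c|$ within distance $r$ of $\bar x$. Countably many of the open balls with centers $\bar x$ and radii $r/(2\kappa)$ cover $\Sc$. Almost surely, $\sum_j\Xi_j[u]$ converges for all of the corresponding functions $u$.

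One of these balls is visited infinitely often. For its function $u$, and for $X_j$ within $r/2$ of its center, the increment in \eqref{eq.step} is at most $-\bar\alpha\,\Xi_j[u]$ plus a summable term. This uses Lemma~\ref{lem.tail} in case (a) and Lemma~\ref{lem.basic}(b) in case (b). The criterion thus applies at a sufficiently late visit, and the set of accumulation points has diameter at most $1/i$. As $i$ is arbitrary, $\{X_k\}$ converges. Its limit is stationary because $\liminf\Psi(X_k)=0$.

\emph{Step 2: the rate in (a).} Fix a rational $s\in(0,s_\star)$, and note that $s_\star\le\gamma-\frac12$. Let $\Sc_i$ consist of the points of $\Sc$ that have an Euler function with constant $i$ and radius $1/i$. These sets cover $\Sc$, so we may fix $i$ and work on the event $X_\infty\in\Sc_i$. For each $k$, choose a deterministic $(1/k)$-net in $\Sc_i$ with $O(k^n)$ points, and let $\mathcal U_k$ contain one such Euler function for each of them.

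Put $R_k:=\sup_{j\ge k}|X_j-X_\infty|$. For large $k$, choose a net point $\bar x$ within $1/k$ of $X_\infty$, with function $u\in\mathcal U_k$. Then \eqref{eq.step} holds for all $j\ge k$, with $|\nabla u(X_j)|\le i(R_k+1/k)$, and $u(X_\infty)\le ik^{-2}$. Sum \eqref{eq.step} over $j\ge k$ and solve for $u(X_k)$. Lemmas~\ref{lem.tail} and~\ref{lem.net} and \eqref{eq.qtail} give
\[
i^{-1}|X_k-\bar x|^2\le u(X_k)\le O(k^{-2s})+O(\delta_k)R_k^2.
\]
Hence $|X_k-X_\infty|^2\le Ck^{-2s}+\frac12R_k^2$ for all large $k$, with a constant that depends on the run. The right side is nonincreasing in $k$, so it also bounds $R_k^2$. Therefore $R_k=O(k^{-s})$.

\emph{Step 3: the rate in (b).} Choose a closed ball $\Bc$ with rational center and radius that contains $X_\infty$ in its interior. Take it so small that its concentric double lies in $\Xc$ and $\bar f$ is the minimum of $f$ over the feasible points of that double. There are countably many such pairs $(\Bc,\bar f)$, so we may regard the pair as fixed. Let $\Mc$, $\kappa$, and $\epsilon(\cdot)$ be as in Theorem~\ref{thm.euler}. After multiplying $\epsilon(\cdot)$ by a small constant, \eqref{eq.eb} gives $f-\bar f\ge-C|c|$ within distance $\epsilon(\bar x)$ of every $\bar x\in\Mc$.

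For $R\in(0,1)$, let $g(R)$ be the supremum of the numbers $r_0$ with the following property: for every $x\in\Mc$ there are $\bar x\in\Mc$ and $r$ such that
\begin{equation}\label{eq.cover}
r_0\le r\le\min\{R,\epsilon(\bar x)\}\quad\text{and}\quad|x-\bar x|\le r/(4\kappa).
\end{equation}
Finitely many of the balls with centers $\bar x$ and radii $\min\{R,\epsilon(\bar x)\}/(4\kappa)$ cover the compact set $\Mc$, so $g(R)>0$. The function $g$ is definable because $\epsilon(\cdot)$ is. By (D1), there is $b>0$ such that $g(R)>R^b$ for small $R$.

Since $\Sigma_k\to0$, each interval $[K,2K]$ with $K$ large contains an index $k$ with $\Psi(X_k)\le k^{-(1-\gamma)}$. Call such indices good. By \eqref{eq.gap} and (D2), there is $t>0$ such that $\dist(X_k,\Mc)=O(k^{-t})$ for good $k$. Decrease $t$ so that $2t<\min\{1-\gamma,2\gamma-1\}$. Lemma~\ref{lem.basic} and \eqref{eq.qtail} then give, for good $k$,
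\begin{equation}\label{eq.good}
\sum_{j\ge k}(\beta_j|c(X_j)|+q_j)=O(k^{-2t}),\qquad\sup_{j\ge k}|X_{j+1}-X_j|=O(k^{-t}).
\end{equation}

Fix $s\in(0,t/b)$. For each large $k$, take a deterministic $(1/k)$-net in $\Mc$ with $O(k^n)$ points. For each net point choose $(\bar x,r)$ as in \eqref{eq.cover}, with $R=k^{-s}$ and $r_0=k^{-sb}$. Let $\mathcal U_k$ consist of Euler functions from Theorem~\ref{thm.euler} at these points $\bar x$. Note that $k^{-t}=o(r)$, uniformly over the net.

For large good $k$, one of these pairs satisfies $|X_k-\bar x|\le r/(2\kappa)$. As long as the iterates stay within $r/2$ of $\bar x$, we have $|\nabla u(X_j)|\le\kappa r$. Thus \eqref{eq.step}, \eqref{eq.good}, and Lemma~\ref{lem.net} with exponent $t$ bound the left side of \eqref{eq.trap} from above by $O(\delta_kr^2+k^{-2t})=o(r^2)$. The trapping criterion gives $|X_l-X_\infty|\le r\le k^{-s}$ for all $l\ge k$. Every interval $[K,2K]$ with $K$ large contains a good index, so the rate follows.
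\end{proof}

Step 2 explains the gain over \eqref{eq.old}. Up to noise terms, it bounds the \emph{squared} distance to the limit by the weighted tail of the objective gaps. This tail can be small even when the total length of the drift is infinite.

\section{Convergence of Lagrange multipliers}\label{sec.multipliers}

Let $Y_k^\true$ be the multiplier in \eqref{eq.sqp} when $G_k$ is replaced by $\nabla f(X_k)$, and let $Y_k^\avg:=\frac1k\sum_{j=1}^kY_j$. Averaging was proposed in \cite{CJW23}, where the multiplier error is split into a primal error and a noise term. We use the same splitting, but we do not need the central limit hypotheses imposed there.

\begin{theorem}\label{thm.multipliers}
Almost surely on the event that $\{X_k\}$ converges to a stationary point $X_\infty\in\Xc$, both $Y_k^\true$ and $Y_k^\avg$ converge to $Y_\infty:=-\nabla c(X_\infty)^\dagger\nabla f(X_\infty)$. If $|X_k-X_\infty|=O(k^{-s})$ with $0<s<\frac12$, then
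\[
|Y_k^\true-Y_\infty|+|Y_k^\avg-Y_\infty|=O(k^{-s}).
\]
In particular, both parts of Theorem~\ref{thm.main} extend to these multiplier sequences.
\end{theorem}

\begin{proof}
Let $D_k^\true$ be given by \eqref{eq.D} with $\Delta_k=0$. The Lipschitz maps $\Pi\nabla f$ and $c$ vanish at $X_\infty$, so $|D_k^\true|\le C|X_k-X_\infty|$. Since $Y_k^\true=-\nabla c(X_k)^\dagger(\nabla f(X_k)+H_kD_k^\true)$, it follows that $|Y_k^\true-Y_\infty|\le C|X_k-X_\infty|$. Next,
\[
Y_k-Y_k^\true=-\nabla c(X_k)^\dagger(I-H_kB_k)\Delta_k
\]
is a martingale difference with bounded variance. For each rational $s<\frac12$, the series $\sum_kk^{s-1}(Y_k-Y_k^\true)$ converges almost surely by Lemma~\ref{lem.mart}. Kronecker's lemma gives $\frac1k\sum_{j\le k}(Y_j-Y_j^\true)=o(k^{-s})$. Averaging the bound on $Y_k^\true-Y_\infty$ proves the claims, and the last one uses $s_\star<\frac12$.
\end{proof}

\section{Worst-case demonstrations}\label{sec.lower}

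We now show that both terms in \eqref{eq.exponent} are necessary. The term $s_2$ is already attained without noise. For $s_1$, we construct two nearby shelves on the graph of $f$ that slope in opposite directions. Rare jumps between them keep the iterates from sliding off either one, so the method sees a much flatter function than $\theta$ suggests.

\begin{theorem}\label{thm.lower}
Let $\theta\in[\frac12,1)$ be rational, $\gamma\in(\frac12,1)$, and $s>\max\{s_\star,0\}$. There is an instance satisfying Assumptions~\ref{ass.opt}--\ref{ass.tame}, with semialgebraic $f$, one linear constraint, $H_k=I$, and $\alpha_k=\beta_k\asymp k^{-\gamma}$, that has the following properties. Every stationary point is a global minimizer and satisfies \eqref{eq.loj}. With probability at least $\frac12$, the iterates converge to a point $X_\infty$ and $\limsup_kk^s|X_k-X_\infty|=\infty$. If $\theta>\frac12$, the same lower bound holds for $|Y_k^\avg-Y_\infty|$.
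\end{theorem}

\begin{proof}
Number the iterations from a large index $k_0$ and take $\alpha_k=k^{-\gamma}$.

If $\theta=\frac12$, let $\Xc=\R\times(-1,1)$, $f=0$, and $c(x)=x_2$, with independent standard normal errors in the first coordinate. That coordinate of $X_k-X_\infty$ is normal with variance of order $k^{1-2\gamma}$. Since $s>s_\star=\gamma-\frac12$, the quantity $k^s|X_k-X_\infty|$ tends to infinity in probability, which suffices.

Let $\theta>\frac12$ and define $d>1$ by $2d=1/(1-\theta)$. We describe an unconstrained objective $f_0$ whose first variable is $r$. To obtain an instance of \eqref{prob}, append a variable $w$, let $f=f_0+rw$ and $c=w$, let $\Xc$ be the open unit ball, and start with $w=0$. With no noise in $w$, the iteration is the stochastic-gradient method for $f_0$, and $Y_k=-r_k$. It is therefore enough to arrange that $X_k\to0$ and $r_k\asymp k^{-t}$ for some $t\in(0,s)$ with $t<1$.

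If $s>s_2$ and $s_2<1$, take $f_0(r)=|r|^{2d}$ without noise and start at a small $r_{k_0}>0$. Then $r_{k+1}^{2-2d}-r_k^{2-2d}\asymp\alpha_k$, so $r_k\asymp k^{-t}$ with $t=(1-\gamma)/(2d-2)=s_2$.

Otherwise $\max\{s_1,0\}<\min\{s,s_2,1\}$. We can then choose a rational $p>1$ for which
\[
t:=\frac{1-\gamma}{2pd-2}\quad\text{satisfies}\quad\max\{s_1,0\}<t<\min\{s,1\}.
\]
Set $b:=\gamma+2tp(d-1)=1-2t(p-1)\in(\gamma,1)$. Since $tp(4d-2)=2\theta(1-\gamma+2t)$, the inequality $t>s_1$ is equivalent to $2\gamma-2tpd<b$. Hence we can fix $\nu$ with
\begin{equation}\label{eq.nu}
\max\{\gamma,\ 2\gamma-2tpd\}<\nu<b.
\end{equation}

\emph{The objective.} Choose $C^1$ piecewise polynomial functions $\chi$, $g$, and $h$ on $\R$ as follows.
\begin{itemize}
\item $\chi$ is even and compactly supported, takes values in $[0,1]$, and equals $1$ on $[-1,1]$.
\item $g$ is even, $g(V)=V^2$ near $0$ and for large $V$, $g(V)=1+\frac12(V-1)^2$ on $[1,2]$, and $g'>0$ on $(0,\infty)\setminus\{1\}$.
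\item $h$ is odd, has compact support in $\R\setminus\{0\}$, and equals $1$ on $[\frac12,3]$.
\end{itemize}
For small $\eta\in(0,\frac14]$, let
\[
F(U,V):=V^2+\chi(U)\big(g(V)-V^2-\eta\,U\,h(V)\big).
\]
For $V\ne0$, the derivative $\partial_VF$ has the sign of $V$, except that it vanishes when $\chi(U)=1$ and $|V|=1$. At those points $|\partial_UF|=\eta$. Thus $F\ge0$, and $|\nabla F|$ is bounded away from zero on the compact support of $F-V^2$. Define
\[
f_0(r,y,z):=r^{2pd}F(U,V),\quad U:=y/r^p,\quad V:=z/r^{pd}\qquad\text{for }r>0,
\]
and $f_0:=z^2$ for $r\le0$. This function is semialgebraic. For $0<r<1$, the function $f_0-z^2$ has essentially bounded second derivatives and a gradient of size $O(r^{pd})$. Hence $\nabla f_0$ is Lipschitz on the unit ball.

Where $(U,V)$ is in the support of $F-V^2$, we have $f_0\le Cr^{2pd}$ and $|\nabla f_0|\ge r^{2pd-p}/C=r^{2pd\theta}/C$. Elsewhere $|\nabla f_0|=2f_0^{1/2}$. So $f_0^\theta\le C|\nabla f_0|$ on the unit ball, and the stationary points are the global minimizers $z=0$.

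\emph{The noise.} Let $\mathcal R:=\{r>0,\ |U|\le1,\ 1\le|V|\le2\}$, and start with $r_{k_0}=k_0^{-t}$, $U_{k_0}=0$, and $V_{k_0}=1$. Use the exact gradient at iteration $k$, unless all iterates so far are in $\mathcal R$ and $U_kV_k>0$. In that case, take the exact gradient step and then multiply the new value of $z$ by
\[
-1\ \text{ with probability }\pi_k:=k^{-\nu},\qquad\frac{1+\pi_k}{1-\pi_k}\ \text{ otherwise}.
\]
This factor has mean $1$ and variance $4\pi_k/(1-\pi_k)$, so it corresponds to an unbiased gradient estimate.

\emph{The dynamics.} On $\mathcal R$ we have $F=1+\frac12(|V|-1)^2-\eta U\sgn V$. Therefore
\[
\partial_rf_0=\lambda r^{2pd-1},\qquad\partial_yf_0=-\eta r^{2pd-p}\sgn V,\qquad\partial_zf_0=r^{pd}(|V|-1)\sgn V,
\]
where $\lambda=pd(3-|V|)-p(2d-1)\eta U\sgn V\in[pd/2,3pd]$. Until the first exit from $\mathcal R$, it follows that $r_{k+1}^{2-2pd}-r_k^{2-2pd}\asymp\alpha_k$. Thus $r_k\asymp k^{-t}$ and $1\le r_k/r_{k+1}\le1+C/k$, with deterministic constants that do not depend on $k_0$.

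The variance of the gradient error is then at most $Ck^{2\gamma-2tpd-\nu}$, which is bounded by \eqref{eq.nu}. After an exit, the iteration is gradient descent with small steps from a point near $0$. Its total length is at most $Cf_0^{1-\theta}$, evaluated at that point, by the standard \L ojasiewicz estimate \cite{AMA05}. So all iterates lie in $\Xc$ when $k_0$ is large, and the assumptions hold.

Before the exit,
\[
|V_{k+1}|=\vartheta_k\big(|V_k|-\alpha_k(|V_k|-1)\big),\qquad1\le\vartheta_k\le1+C(\pi_k+1/k)=1+o(\alpha_k).
\]
Hence $|V_{k+1}|\in[1,2]$ when $k_0$ is large. Moreover,
\[
U_{k+1}-U_k=\eta\alpha_kr_k^{2p(d-1)}\sgn V_k+O(1/k).
\]
As $b<1$, this increment has the sign of $V_k$ and size of order $k^{-b}$.

An exit can therefore occur only through $|U_{k+1}|>1$, say $U_{k+1}>1$. Let $l:=\lfloor\delta k^b\rfloor$ for a small constant $\delta>0$. The bound on the increments and $U_{k_0}=0$ imply that $k-l>k_0$ and that $U_j>0$ for $k-l\le j\le k$. If $V_j<0$ for one of these $j$, then no noise is applied from $j$ to $k$. This would give $V_k<0$ and $U_{k+1}<U_k$, which is impossible. Thus noise was applied, without a sign change, at each of the iterations $k-l,\dots,k-1$. This has probability at most $\exp(-lk^{-\nu})$.

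Since $b>\nu$, these probabilities, summed over $k\ge k_0$ and both signs of $U_{k+1}$, total less than $\frac12$ for large $k_0$. With probability at least $\frac12$, the iterates never leave $\mathcal R$. Then $X_k\to0$ and $r_k\asymp k^{-t}$.
\end{proof}

When $\gamma\le2\theta/(2\theta+1)$, Theorem~\ref{thm.lower} applies to every $s>0$. The exponent in Theorem~\ref{thm.main}(b) must therefore depend on more than $\gamma$ and $\theta$.

\section{Conclusion}\label{sec.conclusion}

For definable problems and noise of bounded variance, $s_\star$ is the optimal almost-sure rate exponent for the iterates of stochastic SQP whenever it is positive, and the averaged multipliers inherit the rate. At local minimizers, a polynomial rate persists for all $\gamma\in(\frac12,1)$.

The results have two limitations. For $\gamma\le2\theta/(2\theta+1)$, they make no claim about runs that accumulate only at nonminimizers. Also, the lower bound for $s_1$ with $\theta>\frac12$ uses a nonanalytic objective and iteration-dependent noise with rare large values, so better exponents may be possible for analytic data or lighter-tailed noise.

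\begin{thebibliography}{99}\small

\bibitem{AMA05} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.}, 16(2):531--547, 2005.

\bibitem{BCRZ21} A. S. Berahas, F. E. Curtis, D. P. Robinson, and B. Zhou. Sequential quadratic optimization for nonlinear equality constrained stochastic optimization. \emph{SIAM J. Optim.}, 31(2):1352--1379, 2021.

\bibitem{BT08} B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. \emph{Ann. Appl. Probab.}, 18(5):1848--1869, 2008.

\bibitem{BDLS07} J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.}, 18(2):556--572, 2007.

\bibitem{CS26} E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

\bibitem{CJW23} F. E. Curtis, X. Jiang, and Q. Wang. Almost-sure convergence of iterates and multipliers in stochastic sequential quadratic optimization. arXiv:2308.03687, 2023.

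\bibitem{DK21} S. Dereich and S. Kassing. Convergence of stochastic gradient descent schemes for \L ojasiewicz-landscapes. arXiv:2102.09385, 2021.

\bibitem{vdDM96} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84(2):497--540, 1996.

\bibitem{FNMK22} Y. Fang, S. Na, M. W. Mahoney, and M. Kolar. Fully stochastic trust-region sequential quadratic programming for equality-constrained optimization problems. arXiv:2211.15943, 2022.

\bibitem{GNMN25} Y. Gao, M. K. Ng, M. W. Mahoney, and S. Na. Online inference of constrained optimization: Primal-dual optimality and sequential quadratic programming. arXiv:2512.08948, 2025.

\bibitem{HH80} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{KMP00} K. Kurdyka, T. Mostowski, and A. Parusi\'nski. Proof of the gradient conjecture of R. Thom. \emph{Ann. of Math.}, 152(3):763--792, 2000.

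\bibitem{KP06} K. Kurdyka and A. Parusi\'nski. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. \emph{Adv. Stud. Pure Math.}, 43:137--177, 2006.

\bibitem{LS25} L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

\bibitem{Mos85} T. Mostowski. Lipschitz equisingularity. \emph{Dissertationes Math.}, 243, 1985.

\bibitem{NM22} S. Na and M. W. Mahoney. Statistical inference of constrained stochastic optimization via sketched sequential quadratic programming. arXiv:2205.13687, 2022.

\bibitem{NV16} N. Nguyen and G. Valette. Lipschitz stratifications in o-minimal structures. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 49(2):399--421, 2016.

\bibitem{Par88} A. Parusi\'nski. Lipschitz properties of semi-analytic sets. \emph{Ann. Inst. Fourier}, 38(4):189--213, 1988.

\bibitem{QMM24} J. Qiu, B. Ma, and A. Milzarek. Convergence of SGD with momentum in the nonconvex setting: A time window-based analysis. arXiv:2405.16954, 2024.

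\bibitem{RS71} H. Robbins and D. Siegmund. A convergence theorem for non-negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\bibitem{Ste70} E. M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem{Tad15} V. B. Tadi\'c. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. \emph{Stochastic Process. Appl.}, 125(5):1715--1755, 2015.

\bibitem{Val25} G. Valette. On subanalytic geometry. arXiv:2507.23622, 2025.

\end{thebibliography}
\end{document}
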